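# A Short Proof of the Asymptotic Optimality of Nonlinear Shrinkage for Portfolio Selection: Markowitz Meets Marčenko–Pastur

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ledoit and Wolf (2014) identify the shrinkage of sample eigenvalues that asymptotically minimizes out-of-sample portfolio variance in a class of rotation-equivariant estimators, and show that it is unique up to scale. In their model, returns are linear transforms of i.i.d. variables, the population eigenvalues stay away from zero and infinity, the ratio of assets to observations tends to a positive limit other than one, and the return signal is rotation invariant and independent of the data. Their proof imports a theorem on sample *eigenvectors*. We give a proof from classical results on *eigenvalues*: a one-line matrix identity turns the eigenvector problem into an instance of the Marčenko–Pastur theorem. Two finite moments suffice in place of twelve. The proof also covers sample eigenvalues outside the limiting support, which the original assumptions permit but the original argument does not treat.

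KEY WORDS: Large-dimensional asymptotics, Marčenko–Pastur theorem, nonlinear shrinkage, portfolio selection.

JEL CLASSIFICATION NOS: C13, G11.

## 1 Introduction

Markowitz (1952) portfolio weights depend on a covariance matrix $\Sigma$ that has to be estimated. When the number of assets $N$ is comparable to the sample size $T$, Ledoit and Wolf (2014), henceforth LW, recommend keeping the eigenvectors of the sample covariance matrix $S$ and transforming its eigenvalues. Their main result, Theorem 4.1, determines the asymptotically optimal transformation.

The difficulty lies in one step: finding the true variance $u_i'\Sigma u_i$ of the sample eigenvectors $u_i$, on average over each part of the spectrum. LW take the answer from Ledoit and Péché (2011). That proof removes one observation at a time and controls the resulting quadratic forms by a sixth-moment inequality, which is where twelve moments are used. The shortest alternative we know, due to Benaych-Georges (2022), obtains the key trace formula in probability for Gaussian data. It combines Gaussian integration by parts, concentration of measure, a bound on $\|S\|$, and a lower bound on a random complex denominator. The formula also follows from deterministic equivalents for the resolvent (Rubio and Mestre, 2011) and from local laws (Latimer and Robinson, 2023). Bodnar et al. (2026) obtain it under $4+\varepsilon$ moments.

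Our point is that this step needs no new probabilistic estimate. Write $S=\Sigma^{1/2}W\Sigma^{1/2}$, where $W$ is the sample covariance matrix of the standardized data. For every $r>0$,

$$
\operatorname{Tr}\big[\Sigma\,(S+r\mathbb I)^{-1}\big]=\operatorname{Tr}\big[(W+r\Sigma^{-1})^{-1}\big]. \tag{1.1}
$$

The left-hand side encodes the quantities $u_i'\Sigma u_i$. The right-hand side involves only the eigenvalues of $W$ plus a nonrandom matrix, and this is the model that Marčenko and Pastur (1967) solved. Evaluating their equation at zero gives the limit. The algebra in (1.1) is familiar; for example, the conjugated resolvent $\Sigma^{1/2}(S-z\mathbb I)^{-1}\Sigma^{1/2}$ appears in the linearization of Knowles and Yin (2017). We have not seen it used to reduce the Ledoit–Péché formula to the 1967 theorem.

The other steps are short. As in LW, we average over the signal, and as in Ledoit and Péché (2011), we invert a Stieltjes transform. The Cauchy–Schwarz inequality then gives optimality and uniqueness together. We use no result proved in either of those papers. The Marčenko–Pastur theorem is needed even to state the result, and we quote it in two standard forms. To show that the second form conceals nothing, Appendix B derives the one consequence we draw from it using only the first form, which LW already take as given, and a finite fourth moment.

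We work under the assumptions of LW, with twelve moments reduced to two, and prove their Theorem 4.1 for their entire class of estimators. Their intermediate Theorem 3.1 needs a boundedness condition, which their proof uses but their assumptions do not imply. We prove it under this condition and show that the condition cannot be dropped.

Section 2 recalls the loss function, Section 3 gives its limit, Section 4 states the optimality theorem, and Section 5 concludes. The complete proof is in Appendix A.

## 2 Loss Function

Given a signal $m\in\mathbb R^N\setminus\{0\}$ for expected returns and an estimator $\widehat\Sigma$, the investor holds a multiple of the portfolio $\widehat\Sigma^{-1}m$. LW measure performance by its normalized out-of-sample variance.

**Definition 2.1.** *The loss is*

$$
\mathcal L(\widehat\Sigma,\Sigma,m):=m'm\times\frac{m'\widehat\Sigma^{-1}\Sigma\,\widehat\Sigma^{-1}m}{(m'\widehat\Sigma^{-1}m)^2}.
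$$

The loss does not change when $m$ is rescaled, so we take $m'm=1$ throughout.

## 3 Large-Dimensional Limit of the Loss

### 3.1 Framework

**Assumption 3.1 (Dimensionality).** *As $T\to\infty$, $N/T\to c\in(0,1)\cup(1,\infty)$.*

**Assumption 3.2 (Population).** *The $N\times N$ matrix $\Sigma_T$ is nonrandom and symmetric. For large $T$, its eigenvalues lie in a fixed interval $[\underline h,\bar h]\subset(0,\infty)$. Their empirical distribution function (e.d.f.) converges weakly to a law $H$ whose support is a finite union of closed intervals.*

**Assumption 3.3 (Data).** *The observations are $X_T\Sigma_T^{1/2}$, where the $T\times N$ matrix $X_T$ has i.i.d. entries from a fixed distribution with mean zero and variance one.*

Put $W_T:=X_T'X_T/T$ and $S_T:=\Sigma_T^{1/2}W_T\Sigma_T^{1/2}$. Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $S_T$, with orthonormal eigenvectors $u_1,\dots,u_N$ and e.d.f. $F_T$. We identify distribution functions with their measures. The Stieltjes transform of a finite measure $\mu$ is $s_\mu(z):=\int(x-z)^{-1}d\mu(x)$, and $\mathbb C^+$ is the open upper half-plane.

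**Marčenko–Pastur Theorem.** *Let Assumptions 3.1–3.3 hold.*

*(i) (Silverstein, 1995.) Almost surely, $F_T$ converges weakly to a nonrandom law $F$. The function $\underline F:=(1-c)\mathbb 1_{[0,\infty)}+cF$ is a distribution function on $[0,\infty)$, and $s:=s_{\underline F}$ satisfies*

$$
\frac1{s(z)}=-z+c\int\frac{\tau}{1+\tau s(z)}\,dH(\tau),\qquad z\in\mathbb C^+. \tag{3.1}
$$

*(ii) (Silverstein and Bai, 1995, Theorem 1.1, with equal weights.) Let $B_T$ be nonrandom symmetric matrices whose eigenvalue e.d.f. converges weakly to a law $K$. Almost surely, the eigenvalue e.d.f. of $W_T+B_T$ converges vaguely to a nonrandom $G$ satisfying*

$$
s_G(z)=\int\frac{dK(b)}{b+[1+c\,s_G(z)]^{-1}-z},\qquad z\in\mathbb C^+. \tag{3.2}
$$

We also need the standard description of $F$, on which the statement of LW already relies (Silverstein and Choi, 1995; Bai and Silverstein, 2010, Chapter 6).

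- The support $\operatorname{Supp}(F)$ consists of finitely many compact intervals $[a_k,b_k]\subset(0,\infty)$ and, if $c>1$, an atom of mass $1-1/c$ at zero.
- The function $s$ extends continuously from $\mathbb C^+$ to $(0,\infty)$, where $F$ has density $F'(x)=\operatorname{Im}s(x)/(\pi c)$.
- If $c>1$, then $\underline F$ has no mass near zero, so $s$ is analytic there and $s(0)>0$.

For real $x$, the symbol $s(x)$ always denotes this boundary value, as in Appendix B.1 of LW. Define, on $\operatorname{Supp}(F)$,

$$
d^*(x):=\frac1{x\,|s(x)|^2}\quad\text{for }x>0,\qquad d^*(0):=\frac1{(c-1)\,s(0)}\quad\text{if }c>1. \tag{3.3}
$$

For small $\eta$ of either sign, let $E_\eta:=\bigcup_k[a_k+\eta,\,b_k-\eta]$, with the point $0$ adjoined if $c>1$. Thus, for $\eta>0$, we have $E_\eta\subset\operatorname{Supp}(F)\subset E_{-\eta}$.

**Assumption 3.4 (Estimators).** *$\widehat\Sigma_T=\sum_i\widehat\delta_T(\lambda_i)u_iu_i'$, where the positive function $\widehat\delta_T$ may depend on $S_T$. There is a nonrandom continuous function $\widehat\delta:\operatorname{Supp}(F)\to(0,\infty)$ such that, for every small $\eta>0$, almost surely:*

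*(a) $\widehat\delta_T\to\widehat\delta$ uniformly on $E_\eta$;*

*(b) for large $T$, $\widehat\delta_T$ lies between two positive constants on $E_{-\eta}$.*

This class contains that of LW, who also require $\widehat\delta$ to be continuously differentiable and the convergence to hold at the endpoints $a_k,b_k$.

**Assumption 3.5 (Signal).** *The nonzero vector $m_T$ is independent of $S_T$ and has a rotation-invariant distribution.*

### 3.2 Variance of the Sample Eigenvectors

The next two results are those of Ledoit and Péché (2011), here with two moments. The first is where (1.1) enters.

**Lemma 3.1.** *Under Assumptions 3.1–3.3, for every $r>0$,*

$$
\frac1T\operatorname{Tr}\big[\Sigma_T(S_T+r\mathbb I)^{-1}\big]\xrightarrow{\text{a.s.}}\frac1{r\,s(-r)}-1 .
$$

Let $\nu_T$ be the measure that puts mass $u_i'\Sigma_Tu_i/N$ at each $\lambda_i$.

**Proposition 3.1.** *Under Assumptions 3.1–3.3, almost surely $\nu_T$ converges weakly to the measure $d^*\,dF$. The function $d^*$ is continuous on $\operatorname{Supp}(F)$, with values in $[\underline h,\bar h]$.*

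### 3.3 Limit of the Loss

Write $\mathcal L_T:=\mathcal L(\widehat\Sigma_T,\Sigma_T,m_T)$ and

$$
\ell(\widehat\delta):=\int\frac{d^*}{\widehat\delta^{\,2}}\,dF\ \Big/\ \Big(\int\frac{dF}{\widehat\delta}\Big)^2 .
$$

This is the right-hand side of equation (3.3) of LW. Below, $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

**Theorem 3.1.** *Let Assumptions 3.1–3.5 hold.*

*(a) If $\limsup_T\|\widehat\Sigma_T^{-1}\|<\infty$ almost surely, then $\mathcal L_T\to\ell(\widehat\delta)$ almost surely.*

*(b) With or without this condition, $\liminf_T\mathcal L_T\ge\ell(\widehat\delta)$ almost surely.*

**Remark 3.1.** LW state (a) without the condition and invoke it in their proof. But Assumption 3.2 allows spikes, and Assumption 3.4 does not bound $\widehat\delta_T$ far from the support. Section A.5 gives an admissible estimator with $\mathcal L_T\to\infty$. Part (b) says that such behavior can only increase the loss, which is all that optimality requires. ∎

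## 4 Optimal Estimator for Portfolio Selection

Equation (3.3), like its counterpart in LW, defines $d^*$ only on $\operatorname{Supp}(F)$, whereas some sample eigenvalues may fall outside. Extend $d^*$ to any measurable function on $[0,\infty)$ that is bounded away from zero and infinity. The *oracle estimator* is

$$
S_T^*:=\sum_i d^*(\lambda_i)\,u_iu_i' .
$$

**Theorem 4.1.** *Let Assumptions 3.1–3.3 and 3.5 hold, and put $\ell^*:=\big(\int dF/d^*\big)^{-1}$.*

*(a) The oracle estimator satisfies Assumption 3.4, and its loss converges almost surely to $\ell^*$. Every estimator satisfying Assumption 3.4 has $\liminf_T\mathcal L_T\ge\ell^*$ almost surely.*

*(b) If an estimator satisfying Assumption 3.4 has $\mathcal L_T\to\ell^*$ almost surely, then $\widehat\delta=\alpha d^*$ on $\operatorname{Supp}(F)$ for some constant $\alpha>0$.*

**Remark 4.1.** One may instead set $1/d^*(x):=x|s(x)|^2$ for all $x>0$. The limit of the loss is again $\ell^*$, because the proof of Theorem 3.1(a) uses only the inverse of the estimator, and this inverse stays bounded. Indeed, $x|s(x)|^2$ is bounded on $[\varepsilon,\infty)$ for every $\varepsilon>0$, and on all of $(0,\infty)$ if $c>1$. If $c<1$, then $\lambda_1\ge\underline h\,\lambda_{\min}(W_T)$ almost surely stays away from zero, since $\mathbb P(\lambda_{\min}(W_T)\le\varepsilon)\le e^{-\varepsilon T}$ for some $\varepsilon>0$ and all large $T$ (Tikhomirov, 2016). ∎

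## 5 Conclusion

Under Assumptions 3.1–3.5, the optimal shrinkage function can be read off from the limiting eigenvalues of $W_T+r\Sigma_T^{-1}$. The distribution of the data enters the proof only through the Marčenko–Pastur theorem, which is why a finite variance is enough. The argument gives no rate of convergence, and it does not address the estimation of $d^*$ from data.

## A Mathematical Proofs

We drop the subscript $T$ from matrices and vectors. All limits as $T\to\infty$ hold almost surely.

### A.1 Proof of Lemma 3.1

Inverting both sides of $\Sigma^{-1/2}(S+r\mathbb I)\Sigma^{-1/2}=W+r\Sigma^{-1}$ and taking traces gives (1.1).

Apply part (ii) of the Marčenko–Pastur theorem with $B=r\Sigma^{-1}$. The eigenvalues of $W+B$ lie in $[r/\bar h,\infty)$, where $1/x$ is continuous and vanishes at infinity. Hence

$$
\frac1N\operatorname{Tr}\big[\Sigma(S+r\mathbb I)^{-1}\big]\to\theta:=s_G(0)\ge0 .
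$$

Put $\sigma:=1/[r(1+c\theta)]>0$. Letting $z\to0$ in (3.2) gives

$$
\theta=\int\frac{dH(\tau)}{r/\tau+r\sigma},
\qquad\text{so that}\qquad
\frac1\sigma=r+cr\theta=r+c\int\frac{\tau}{1+\tau\sigma}\,dH(\tau).
$$

By letting $z\to-r$ in (3.1), we see that $s(-r)>0$ solves the same equation as $\sigma$. There is only one positive solution, because after multiplication by $\sigma$ the left-hand side is constant and the right-hand side is strictly increasing. Thus $\sigma=s(-r)$, that is, $c\theta=1/[r\,s(-r)]-1$. ∎

### A.2 Proof of Proposition 3.1

Fix an outcome for which $F_T\to F$ and Lemma 3.1 holds for all rational $r>0$. As measures,

$$
\underline h\,F_T\le\nu_T\le\bar h\,F_T. \tag{A.1}
$$

So $(\nu_T)$ is bounded and tight, and every weak limit point has the form $d\nu=\rho\,dF$ with $\underline h\le\rho\le\bar h$. It suffices to show that $\rho=d^*$ $F$-almost everywhere. By Lemma 3.1,

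$$
z\,s(z)\,[1+c\,s_\nu(z)]=-1 \tag{A.2}
$$

for negative rational $z$, hence on $\mathbb C\setminus[0,\infty)$ by analyticity.

For Lebesgue-almost every $x>0$, the Poisson integral $\pi^{-1}\operatorname{Im}s_\nu(x+i\varepsilon)$ tends to the density $\rho(x)F'(x)$ as $\varepsilon\downarrow0$. If also $F'(x)>0$, then $s(x)\ne0$, and (A.2) gives

$$
\rho(x)F'(x)=\frac1{\pi c}\operatorname{Im}\frac{-1}{x\,s(x)}=\frac{\operatorname{Im}s(x)}{\pi c\,x\,|s(x)|^2}=d^*(x)F'(x).
$$

If $c>1$, then (A.2) also gives

$$
\Big(1-\frac1c\Big)\rho(0)=\nu(\{0\})=\lim_{r\downarrow0}r\,s_\nu(-r)=\frac1{c\,s(0)},
$$

so $\rho(0)=d^*(0)$. This proves the convergence.

Finally, $1/d^*$ is continuous on $\operatorname{Supp}(F)$ and lies in $[1/\bar h,1/\underline h]$ $F$-almost everywhere. It therefore does so at every point of the support. ∎

### A.3 Proof of Theorem 3.1

**Averaging over the signal.** If the symmetric matrix $M$ is a function of $S$ and $\limsup_T\|M\|<\infty$, then

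$$
m'Mm-N^{-1}\operatorname{Tr}M\to0. \tag{A.3}
$$

To see this, divide by $\max(1,\|M\|)$ so that $\|M\|\le1$. Write $m=\xi/\|\xi\|$ with $\xi$ standard Gaussian and independent of $S$. Given $S$, the variable $\xi'M\xi-\operatorname{Tr}M$ is distributed as $\sum_i\mu_i(\xi_i^2-1)$, where the $\mu_i\in[-1,1]$ are the eigenvalues of $M$. Its fourth moment is at most $60N^2$. Markov's inequality and the Borel–Cantelli lemma yield $N^{-1}(\xi'M\xi-\operatorname{Tr}M)\to0$. The case $M=\mathbb I$ gives $\|\xi\|^2/N\to1$, and (A.3) follows.

**Part (a).** The law $F$ is continuous on $(0,\infty)$, and $F_T(\{0\})\ge1-T/N$ because $S$ has rank at most $T$. Hence $\liminf_TF_T(E_\eta)\ge F(E_\eta)$, and so

$$
\lim_{\eta\downarrow0}\,\liminf_T F_T(E_\eta)=1. \tag{A.4}
$$

Extend $1/\widehat\delta$ to a bounded continuous function $f$ on $\mathbb R$. The difference $1/\widehat\delta_T-f$ tends to zero uniformly on each $E_\eta$, and it is bounded at the sample eigenvalues by hypothesis. By (A.4), it tends to zero in $L^2(F_T)$, and by (A.1) also in $L^2(\nu_T)$. Now (A.3), the convergence $F_T\to F$, and Proposition 3.1 give

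$$
\begin{aligned}
m'\widehat\Sigma^{-1}m&=\int\frac{dF_T}{\widehat\delta_T}+o(1)=\int f\,dF_T+o(1)\to p:=\int\frac{dF}{\widehat\delta}>0,\\
m'\widehat\Sigma^{-1}\Sigma\widehat\Sigma^{-1}m&=\int\frac{d\nu_T}{\widehat\delta_T^{\,2}}+o(1)=\int f^2\,d\nu_T+o(1)\to q:=\int\frac{d^*}{\widehat\delta^{\,2}}\,dF .
\end{aligned}
$$

Therefore $\mathcal L_T\to q/p^2=\ell(\widehat\delta)$.

**Part (b).** Fix a small $\eta>0$, and let $P$ be the orthogonal projection onto the span of those $u_i$ with $\lambda_i\notin E_{-\eta}$. By (A.4), its rank is $o(N)$. Replacing $\widehat\delta_T$ by $1$ outside $E_{-\eta}$ gives an estimator $\widetilde\Sigma$ to which part (a) applies, with the same $\widehat\delta$. Write

$$
\widehat\Sigma^{-1}m=w+v,\qquad w:=\widetilde\Sigma^{-1}m,
$$

so that $v=Pv$, $w'm\to p$, and $w'\Sigma w\to q$.

Apply (A.3) to $P$ and to $\widetilde\Sigma^{-1}\Sigma P\Sigma\widetilde\Sigma^{-1}$, both of which have bounded norm and rank $o(N)$. This gives $\|Pm\|\to0$ and $\|P\Sigma w\|\to0$. Hence $v'm$ and $v'\Sigma w$ are both $o(1)\|v\|$, and

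$$
\mathcal L_T=\frac{(w+v)'\Sigma(w+v)}{[(w+v)'m]^2}\ \ge\ \frac{q+\underline h\|v\|^2+o(1)(1+\|v\|)}{\big[p+o(1)(1+\|v\|)\big]^2}. \tag{A.5}
$$

Along a subsequence on which $\|v\|$ is bounded, the right-hand side has lower limit at least $q/p^2$. Along one on which $\|v\|\to\infty$, it tends to infinity. Every subsequence contains one of these two kinds. ∎

### A.4 Proof of Theorem 4.1

By the Cauchy–Schwarz inequality,

$$
\Big(\int\frac{dF}{\widehat\delta}\Big)^2\le\int\frac{d^*}{\widehat\delta^{\,2}}\,dF\times\int\frac{dF}{d^*},
$$

that is, $\ell(\widehat\delta)\ge\ell^*$. Equality holds if and only if $\widehat\delta/d^*$ is constant $F$-almost everywhere, which by continuity means constant on $\operatorname{Supp}(F)$.

By Proposition 3.1, the oracle estimator satisfies Assumption 3.4 with $\widehat\delta_T=\widehat\delta=d^*$, and its inverse is bounded. By Theorem 3.1(a), its loss tends to $\ell(d^*)=\ell^*$. For any estimator in the class, Theorem 3.1(b) gives

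$$
\liminf_T\mathcal L_T\ge\ell(\widehat\delta)\ge\ell^*,
$$

which proves (a). If $\mathcal L_T\to\ell^*$, both inequalities are equalities, which proves (b). ∎

### A.5 Example for Remark 3.1

Take Gaussian data and $\Sigma=\operatorname{Diag}(1,\dots,1,b+2)$, where $b:=(1+\sqrt c)^2$ is the right endpoint of $\operatorname{Supp}(F)$. Let $\widehat\delta_T$ equal $1$ on $[0,b+1]$ and $e^{-T}$ beyond. All the assumptions of LW hold, with $\widehat\delta\equiv1$.

We have $\lambda_N\ge S_{NN}\to b+2$. Moreover, $\mathbb P(|u_N'm|\le T^{-3})=O(T^{-5/2})$ is summable. So in (A.5), $\|v\|\ge(e^T-1)T^{-3}$ for large $T$, and $\mathcal L_T\to\infty$. ∎

## B Lemma 3.1 from the First Form of the Marčenko–Pastur Theorem

This appendix is not needed for the proof above. It shows that, when the data have a finite fourth moment, part (ii) of the quoted theorem can be replaced by part (i) and calculus. We differentiate a perturbed log-determinant, a device that Li et al. (2026) use to study fluctuations of such traces. The expression for $\phi$ below is the known Shannon-transform formula (Tulino and Verdú, 2004), which we rederive.

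For $y\in[0,1]$ and $|t|<r/(2\bar h)$, put

$$
B_t:=r\Sigma^{-1}+t\mathbb I,\qquad\phi_T(y,t):=T^{-1}\log\det(yW+B_t).
$$

Let $g=g(y,t)$ be the unique positive root of

$$
1=g+c\int\frac{yg}{r/\tau+t+yg}\,dH(\tau). \tag{B.1}
$$

The right-hand side has $g$-derivative at least one, so $g$ is smooth. Also $g(0,t)=1$, and $g(1,0)=r\,s(-r)$ by (3.1).

Fix $t$, and apply part (i) with population matrix $B_t^{-1}$ to $\widetilde S:=B_t^{-1/2}WB_t^{-1/2}$. Let $\widetilde s$ be the corresponding transform. Equation (3.1) at $z=-1/y$ shows that $\widetilde s(-1/y)/y$ solves (B.1). Hence, almost surely, for all $y\in(0,1]$,

$$
y\,\partial_y\phi_T=T^{-1}\operatorname{Tr}\big[y\widetilde S(\mathbb I+y\widetilde S)^{-1}\big]\to1-\widetilde s(-1/y)/y=1-g .
$$

Define

$$
\phi(y,t):=c\int\log(r/\tau+t+yg)\,dH(\tau)+g-1-\log g .
$$

By (B.1), this expression is stationary in $g$. Therefore $y\,\partial_y\phi=1-g$ and $\partial_t\phi(1,t)=1/g(1,t)-1$.

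We now have $\partial_y\phi_T\to\partial_y\phi$, and clearly $\phi_T(0,t)\to\phi(0,t)$. Furthermore, $0\le\partial_y\phi_T\le(2\bar h/r)\,T^{-1}\operatorname{Tr}W$. This bound is almost surely bounded in $T$, because $N^{-1}\operatorname{Tr}W$ has mean one and summable variance $O(T^{-2})$. Dominated convergence in $y$ gives $\phi_T(1,t)\to\phi(1,t)$ almost surely, simultaneously for all rational $t$ in the range.

Each $\phi_T(1,\cdot)$ is concave, so its derivative at zero lies between its right and left difference quotients. Since $\phi(1,\cdot)$ is differentiable,

$$
T^{-1}\operatorname{Tr}(W+r\Sigma^{-1})^{-1}=\partial_t\phi_T(1,0)\to\partial_t\phi(1,0)=\frac1{r\,s(-r)}-1 .
$$

By (1.1), this is Lemma 3.1. ∎
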